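# Counting the Emergent Memories of the Epanechnikov Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-sum-ReLU (LSR) energy of Hoover et al. can keep every stored pattern as an exact local minimum while also having other, *emergent* minima. For $M$ uniformly random patterns in $\mathbb R^d$, their main theorem bounds the number of these by $O((eM/\lambda)^\lambda)$, where $\lambda$ is the number of patterns per kernel volume. We prove a bound of order $M\lambda^{d/2-1}$ for large $\lambda$, on every domain in dimension $d\ge4$. A law of large numbers, with an explicit constant, shows that this order is attained. A second law of large numbers covers sparse patterns in high-dimensional convex bodies. For $M=e^{\alpha d}$ patterns in a ball, we locate the window of global emergence and find three phases inside it. In one phase, all patterns are stored exactly and there are $\exp(\Theta(d^2))$ emergent memories.

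## 1 Associative Memories and Emergent Minima

An energy-based associative memory stores patterns $\xi_1,\dots,\xi_M\in\mathbb R^d$ as local minima of an energy and recalls them by descent [1]. Dense associative memories sharpen the interaction between state and patterns [2], and their capacity can be exponential in $d$ [3]. Hoover, Shi, Balasubramanian, Krotov and Ram [4] introduced the LSR, or Epanechnikov, energy

$$
E_\beta(x)=-\frac1\beta\log\big(\epsilon+F(x)\big),\qquad F(x)=\sum_{\mu=1}^M\Big(1-\frac{|x-\xi_\mu|^2}{R^2}\Big)_+,\qquad R=\sqrt{2/\beta}.
$$

This energy can show *global emergence*: all stored patterns are local minima, and so are some other points.

The main theorem of [4] (Theorem 2 there) treats independent uniform patterns in a set $\mathcal X$ of volume $V$. Let $V_d$ be the volume of the unit ball, and put

$$
v=V_dR^d,\qquad p=v/V,\qquad \lambda=Mp .
$$

That theorem stores all patterns when $M^2p$ is small and gives a basin around each emergent memory. It bounds the number of emergent memories by

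$$
O\big(\exp(\lambda\log(e/p))\big), \tag{1}
$$

and gives no matching lower bound.

The closest later work is by Balasubramanian and Shi [5], who extend the model to Riemannian manifolds. They show that all-pattern capacity scales as the inverse square root of a collision probability. They also show that designed patterns can have $2^M-1$ minima, whereas random patterns at the storage threshold have only a Poisson number of emergent ones. Their random limits on general manifolds are in fixed dimension. Petrova, Polyachenko and State [6] study thermal retrieval at exponential load by the replica method, without counting minima.

We ask: *how many emergent memories do random patterns create, particularly at exponential load?* Our contributions are the following.

- **A sharp count.** We replace (1) by a bound polynomial in $\lambda$, and prove laws of large numbers in the dense and sparse regimes (Theorem 2).
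- **The exact window of emergence.** Global emergence holds precisely when $2/r^2<\beta<8/r^2$, where $r$ is the smallest distance between patterns (Theorem 1).
- **Superexponential emergence with perfect storage.** For the ball we compute the growth rate of the count throughout this window, apart from two critical lines (Theorem 3). Random patterns can create $M^{(1/2-\delta)d}$ emergent memories, for any $\delta>0$, while all being stored. The constant $1/2$ is optimal among convex bodies.

## 2 Kernel Density Estimates and Their Modes

The function $F$ is an unnormalized Epanechnikov kernel density estimate, so counting memories means counting its modes. Expected mode counts for smooth kernels are studied in [7, 8], and the irregular behavior of Epanechnikov modes on the line in [9]. Our moment formulas are analogues of the Kac–Rice formulas used for smooth kernels. Balls have VC dimension $d+1$ [10], which gives the crude deterministic bound $(M+1)^{d+1}$ on the count.

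A *memory* is a local maximum of $F$ at which $F>0$. Let $D_x$ be the open ball of radius $R$ around $x$. The *active set* at $x$ is $B(x)=\{\mu:\xi_\mu\in D_x\}$. Write $\bar\xi_S$ for the centroid of the patterns indexed by $S$.

**Lemma 1** (Huang, Fu and Sidiropoulos [11, Proposition 2]). *A point $x$ is a memory if and only if $B(x)\ne\emptyset$, $x=\bar\xi_{B(x)}$, and no pattern is at distance exactly $R$ from $x$.*

Near a memory, $F$ is a strictly concave quadratic, so the energy has a positive definite Hessian there, as the definitions in [4] require.

Call a memory *novel* if at least two patterns are active, and let $N$ be the number of novel memories. Call a set $S$ *stable* if $B(\bar\xi_S)=S$. Suppose the patterns are independent and have a density. Then almost surely no centroid is at distance exactly $R$ from a pattern, and no centroid of two or more patterns is itself a pattern. So $N$ counts the stable sets of size at least two, or equivalently the memories that are not stored patterns. Under global emergence, these are the emergent memories.

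We also use

$$
q(x)=\frac{\operatorname{vol}(D_x\cap\mathcal X)}V,\qquad \lambda_*=M\sup_xq(x),\qquad \mathcal X_R=\{x:D_x\subseteq\mathcal X\},\qquad\theta=\frac{\operatorname{vol}(\mathcal X_R)}V .
$$

Note that $\lambda_*\le\min(\lambda,M)$ and $\int_{\mathbb R^d} q=v$. A set of patterns is a *$t$-cluster* if each of them has squared distance less than $t$ from their centroid. Let $\pi_k(t)$ be the probability that $k$ given patterns form a $t$-cluster.

## 3 The Number of Emergent Memories

We first settle when global emergence occurs. All proofs are in Appendix B.

**Theorem 1.** *Let $M\ge2$ and $r=\min_{\mu\ne\nu}|\xi_\mu-\xi_\nu|>0$.*

*(a) If $r/2<R<r$, then every pattern is a memory and $N\ge1$. Every novel memory is at distance at least $\varepsilon=\sqrt{(r^2-R^2)/3}$ from all patterns.*

*(b) If $R\le r/2$, then $N=0$. For independent patterns with a density, almost surely some pattern fails to be a memory whenever $R\ge r$.*

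**Remark 1.** Let $x$ be a memory and $\varrho(x)=\min_\mu\big||x-\xi_\mu|-R\big|$. The active set is constant on the open ball of radius $\varrho(x)$ around $x$. From this ball, one rescaled gradient step $y\mapsto\bar\xi_{B(y)}$ retrieves $x$. With $D=\max_\mu|x-\xi_\mu|$ we have $\min_\mu\big||x-\xi_\mu|^2-R^2\big|\le\varrho(2D+\varrho)$, so $\varrho(x)$ is at least the basin radius $r^*$ of [4].

Our main result counts the novel memories. In its limit statements, all of $d,M,R,\mathcal X$ may vary along a sequence. Put

$$
\kappa_d=\frac{(1+d/2)^{d/2}}{\Gamma(1+d/2)},\qquad\text{so that }\kappa_d\ge1\text{ and }\kappa_d\sim\frac{e^{d/2+1}}{\sqrt{\pi d}} .
$$

**Theorem 2.** *Let $d\ge4$, and let the patterns be independent and uniform on a measurable set $\mathcal X$ of volume $V\in(0,\infty)$.*

*(a) (Upper bound.) For every $M$ and $\beta$,*

$$
\mathbb EN\le 2e^{d/2}\,M\lambda\,(\lambda+d/2)^{d/2-2}. \tag{2}
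$$

*Memories outside $\mathcal X_R$ contribute at most $1-\theta$ times the right side. If $\mathcal X$ is convex, (2) also holds with $\lambda_*$ in place of $\lambda$.*

*(b) (Dense regime.) Let $\lambda/d^2\to\infty$. Assume either that $d$ is fixed and $\theta/p\to\infty$, or that $d\to\infty$ and $\theta/p\ge c_0^d$ for a constant $c_0>0$. Then the number $N^\circ$ of novel memories in $\mathcal X_R$ satisfies*

$$
\frac{N^\circ}{\theta\,\kappa_d\,M\lambda^{d/2-1}}\to1\quad\text{in probability.}
$$

*In particular, if $\mathcal X$ is a fixed open set, $R\to0$ and $\lambda\to\infty$, then $N/(\kappa_dM\lambda^{d/2-1})\to1$ in probability.*

*(c) (Sparse regime.) Let $\mathcal X$ be a convex body and $d\to\infty$. Assume $M\le e^{C_0d}$ and $\lambda_*\le e^{-c_0d}$ for constants $c_0,C_0>0$. Put*

$$
\Psi=\sum_{k\ge2}\binom Mk\pi_k(R^2).
$$

*Then $\mathbb EN\sim\Psi$, and the terms with $k$ above a constant $k_0(c_0,C_0)$ sum to $o(1)$. If $(\log\Psi)/\sqrt d\to\infty$, then $N/\Psi\to1$ in probability.*

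By (b), the exponent of $\lambda$ in (2) is exact, and the constant is optimal up to a factor $O(\sqrt d)$. Markov's inequality turns (2) into a bound at the confidence level $1-M^{-2}$ used in [4], at the cost of a factor $M^2$.

## 4 Examples at Exponential Load

In this section $d\to\infty$ and $M=e^{\alpha d+o(d)}$ for a fixed $\alpha>0$. Limits of random variables are in probability.

### 4.1 The unit ball

Let $r_\alpha\in(0,\sqrt2)$ solve $r_\alpha^2(1-r_\alpha^2/4)=e^{-4\alpha}$. Define

$$
\gamma_k=\frac{k^k}{(k-1)^{k-1}}\le ek,\qquad \omega_k(s)=\gamma_ks^{k-1}(1-s),
$$

$$
\Sigma(t)=\max_{k\ge2}\Big\{k\alpha+\tfrac12\log\omega_k\big(\min(t,1-1/k)\big)\Big\},\qquad 0<t<e^{-2\alpha}.
$$

The $k$-th term tends to $-\infty$ as $k\to\infty$, locally uniformly in $t$. So $\Sigma$ is finite and continuous.

**Theorem 3.** *Let $\mathcal X$ be the unit ball and fix $R$. Then $r\to r_\alpha$. The probability of global emergence tends to $1$ if $r_\alpha/2<R<r_\alpha$, and to $0$ if $R<r_\alpha/2$ or $R>r_\alpha$. For $r_\alpha/2<R<r_\alpha$ the following hold.*

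*(i) If $R<e^{-\alpha}$, then $d^{-1}\log N\to\Sigma(R^2)>0$.*

*(ii) If $e^{-\alpha}<R<1$, then $\log N=\frac d2\log\lambda+O(d)$ with probability tending to one. Thus*

$$
d^{-2}\log N\to\tfrac12(\alpha+\log R)>0 .
$$

*(iii) If $R>1$, then $d^{-1}\log N\to\max\{0,\Sigma(1-\zeta_*^2)\}$, where $\zeta_*=\sqrt{1-e^{-2\alpha}}+\sqrt{R^2-e^{-2\alpha}}$.*

Phase (ii) occurs exactly when $\alpha<\frac12\log\frac54$, and phase (iii) exactly when $\alpha<\frac14\log\frac43$. The separation $r_\alpha$ is strictly larger than the value $e^{-2\alpha}$ guaranteed in [4]. By Theorem 1, the emergent memories stay a constant distance away from all patterns.

For example, take $\alpha=0.05$ and $R=0.99$, so that $r_\alpha\approx1.07$. All patterns are stored, and $d^{-2}\log N$ tends to about $0.02$.

More generally, fix $\alpha<\frac14\log\frac43$ and $\delta>0$. Taking $R$ slightly below $1$ gives global emergence with $N\ge M^{(1/2-\delta)d}$. Conversely, Theorem 2(a) gives $\mathbb EN\le M^{(1/2+o(1))d}$ on every convex body and at every $\beta$.

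### 4.2 The unit cube

The counting experiments in [4] use the cube. Let $U_1,\dots,U_k$ be independent and uniform on $[0,1]$, with average $\bar U$. Define

$$
I_k(\rho)=\sup_{\tau\ge0}\Big\{-\tau k\rho-\log\mathbb Ee^{-\tau\sum_i(U_i-\bar U)^2}\Big\},\qquad J(\rho)=\sup_{\tau\ge0}\Big\{-\tau\rho-\log\mathbb Ee^{-\tau(U_1-1/2)^2}\Big\}.
$$

**Proposition 1.** *Let $\mathcal X=[0,1]^d$ and $R^2=\rho d$, with $\rho>0$ fixed. The probability of global emergence tends to $1$ if $I_2(\rho)<2\alpha<I_2(\rho/4)$, and to $0$ if either inequality is strictly reversed. If $I_2(\rho)/2<\alpha<J(\rho)$, then*

$$
d^{-1}\log N\to\max_{k\ge2}\{k\alpha-I_k(\rho)\}.
$$

For instance, if $1/24<\rho<1/12$ and $\alpha$ is small, then global emergence holds and the formula applies.

## 5 Discussion

The estimate (1) can be far from the truth in either direction. In phase (ii) of Theorem 3 it is doubly exponential in $d$, while $N=\exp(\Theta(d^2))$. In phase (i) we have $\lambda\log(e/p)\to0$, while $N$ grows exponentially. So (1) cannot hold there with a constant independent of $d$.

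Phase (ii) comes from the boundary. Almost all patterns in a high-dimensional ball lie near its surface, where kernel balls carry very little probability. A kernel ball near the center, however, contains exponentially many patterns. The patterns can therefore be isolated from each other while the center is in the dense regime. This cannot happen on a homogeneous space, where all kernel balls have the same mass.

Most of these memories have small cells. The balls of Remark 1 are disjoint and lie in a ball of radius $2$. Hence in phase (ii) all but a vanishing fraction of novel memories have $\varrho(x)\le3N^{-1/d}$, which is exponentially small.

## 6 Conclusion

For uniform patterns, the novel LSR memories number $\kappa_dM\lambda^{d/2-1}$ in the dense regime, up to boundary effects. In the sparse regime they are counted by clusters of bounded size. Both regimes are compatible with exact storage of exponentially many random patterns.

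## References

1. J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS*, 1982.
2. D. Krotov, J. J. Hopfield. Dense associative memory for pattern recognition. *NeurIPS*, 2016.
3. C. Lucibello, M. Mézard. Exponential capacity of dense associative memories. *Phys. Rev. Lett.*, 2024.
4. B. Hoover, Z. Shi, K. Balasubramanian, D. Krotov, P. Ram. Dense associative memory with Epanechnikov energy. *NeurIPS*, 2025. arXiv:2506.10801.
5. K. Balasubramanian, Z. Shi. Intrinsic associative memory on Riemannian manifolds: curvature, capacity, and emergent modes. arXiv:2609.35948.
6. T. Petrova, E. Polyachenko, R. State. Geometric entropy and retrieval phase transitions in continuous thermal dense associative memory. arXiv:2604.07401.
7. E. Mammen, J. S. Marron, N. I. Fisher. Some asymptotics for multimodality tests based on kernel density estimates. *Probab. Theory Related Fields*, 1992.
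8. B. Geshkovski, P. Rigollet, Y. Sun. On the number of modes of Gaussian kernel density estimators. arXiv:2412.09080.
9. P. Hall, M. C. Minnotte, C. Zhang. Bump hunting with non-Gaussian kernels. *Ann. Statist.*, 2004.
10. R. M. Dudley. Balls in $\mathbb R^k$ do not cut all subsets of $k+2$ points. *Adv. Math.*, 1979.
11. K. Huang, X. Fu, N. D. Sidiropoulos. On convergence of Epanechnikov mean shift. *AAAI*, 2018. arXiv:1711.07441.
12. H. J. Brascamp, E. H. Lieb, J. M. Luttinger. A general rearrangement inequality for multiple integrals. *J. Funct. Anal.*, 1974.
13. W. Beckner. Inequalities in Fourier analysis. *Ann. of Math.*, 1975.
14. S. G. Bobkov, G. P. Chistyakov. Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.*, 2014.
15. M. Penrose. *Random Geometric Graphs*. Oxford, 2003.
16. M. Fradelizi, M. Madiman, L. Wang. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016. arXiv:1508.04093.
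17. T. M. Cover, J. A. Thomas. *Elements of Information Theory*, 2nd ed., Section 17.6. Wiley, 2006.

## A Limitations

Theorem 2 requires $d\ge4$. Outside its dense and sparse regimes, for example when $\lambda$ is constant in fixed dimension, we prove only the upper bound (2). Theorem 3 omits the lines $R=e^{-\alpha}$ and $R=1$ and the endpoints of the window. For the cube, we do not determine the count when $\alpha\ge J(\rho)$.

## B Proofs

### B.1 Proof of Theorem 1

(a) Since $R<r$, Lemma 1 shows that every pattern is a memory. Let $x_0$ be the midpoint of a closest pair. By the parallelogram law, every other pattern has squared distance at least $3r^2/4$ from $x_0$.

If $R^2<3r^2/4$, then $x_0$ is a novel memory. Otherwise $F(x_0)\ge2(1-r^2/(4R^2))\ge4/3$. In that case a global maximizer of $F$ has at least two active patterns, so it is a novel memory.

Now let $x$ be any novel memory, with active set $S$ of size $k\ge2$. Inactive patterns are at distance at least $R>r/2>\varepsilon$. For $\mu\in S$, the identity $x=\bar\xi_S$ gives

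$$
(k-1)r^2\le\sum_{\nu\in S}|\xi_\nu-\xi_\mu|^2=k|x-\xi_\mu|^2+\sum_{\nu\in S}|\xi_\nu-x|^2\le(k+1)|x-\xi_\mu|^2+(k-1)R^2 .
$$

Hence $|x-\xi_\mu|^2\ge(r^2-R^2)/3$.

(b) If $R\le r/2$, no ball $D_x$ contains two patterns. Next let $\xi_\mu$ belong to a closest pair. If $R=r$, it is not a memory by Lemma 1. If $R>r$, its active set has at least two elements, and almost surely no such centroid equals $\xi_\mu$. ∎

### B.2 Densities of sums

Let $g_{k,L}$ be the density of the sum of $k$ independent uniform points in a set $L$. Put $\chi_k=k^dv\,g_{k,D_0}(0)$. This depends only on $k$ and $d$.

**Lemma 2.** *For every $k\ge1$ and every $L$ of finite positive volume,*

$$
k^d\operatorname{vol}(L)\sup g_{k,L}\le\chi_k\le(ek)^{d/2}.
$$

*Moreover, $\chi_k\sim\kappa_dk^{d/2}$ along any sequence with $k/d^2\to\infty$.*

*Proof.* The case $k=1$ is trivial, so let $k\ge2$. The rearrangement inequality of [12] gives

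$$
(f_1*\dots*f_k)(z)\le(f_1^**\dots*f_k^*)(0)
$$

for nonnegative $f_i$, where $f^*$ is the symmetric decreasing rearrangement. This proves the first inequality.

For the second we use the sharp Young inequality [13], as in [14]:

$$
\|f^{*k}\|_\infty\le\Big(\frac{k^{k-2}}{(k-1)^{k-1}}\Big)^{d/2}\|f\|_{k/(k-1)}^k .
$$

Taking $f=\mathbf 1_{D_0}/v$ gives $\chi_k\le\gamma_k^{d/2}\le(ek)^{d/2}$.

For the asymptotics, let $Y$ be one coordinate of a uniform point in the ball of radius $\sqrt{d+2}$, and let $\phi$ be its characteristic function. Then $\mathbb EY^2=1$ and $\mathbb EY^4=3(d+2)/(d+4)\le3$. The density of $Y$ is symmetric and unimodal, with maximum $V_{d-1}/(V_d\sqrt{d+2})\le(2\pi)^{-1/2}$. Taylor's formula and integration by parts give

$$
1-\frac{s^2}2\le\phi(s)\le1-\frac{s^2}2+\frac{s^4}8,\qquad|\phi(s)|\le\frac{0.8}{|s|}.
$$

By rotation invariance and Fourier inversion,

$$
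\frac{\chi_k}{\kappa_dk^{d/2}}=(2\pi)^{-d/2}\int_{\mathbb R^d}\phi\big(|z|/\sqrt k\big)^k\,dz .
$$

Put $T=(d\sqrt k)^{1/2}$, so that $T/d\to\infty$ and $T^2/k\to0$. Split the integral into three regions.

- On $|z|^2\le T$, the integrand is $e^{-|z|^2/2+O(T^2/k)}$. This region contributes $1+o(1)$.
- On $T<|z|^2\le k$, the integrand lies in $[0,e^{-3|z|^2/8}]$. This region contributes at most $e^{-T/8}2^{d/2}=o(1)$.
- The rest contributes at most $(k/2\pi)^{d/2}\,0.8^k\,dV_d/(k-d)=o(1)$ in absolute value. ∎

We also need a moment bound. If $K$ is binomial with mean at most $\lambda$ and $s\ge0$, then

$$
\mathbb E(K+2)^s\le(\lambda+2+s)^s. \tag{3}
$$

To see this for $s>0$, take $\tau=\log(1+s/(\lambda+2))$, which is at least $s/(\lambda+2+s)$. Then $\mathbb Ee^{\tau(K+2)}\le e^{(\lambda+2)(e^\tau-1)}=e^s$. Now apply $y^s\le(s/(e\tau))^se^{\tau y}$.

### B.3 Proof of Theorem 2(a)

Let $N_k(A)$ count the stable $k$-sets with centroid in $A$. For a fixed $k$-set, change variables by replacing one pattern with the centroid $x$. The Jacobian is $k^d$. Stability says that these $k$ patterns lie in $D_x$ and the others do not. Hence

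$$
\mathbb EN_k(A)=\int_A\binom Mkq(x)^k(1-q(x))^{M-k}\,k^dg_{k,D_x\cap\mathcal X}(kx)\,dx. \tag{4}
$$

By Lemma 2, $k^dg_{k,D_x\cap\mathcal X}\le(ek)^{d/2}/(q(x)V)$. Also $\binom Mk\le2M^2k^{-2}\binom{M-2}{k-2}$ for $k\ge2$. With $K_x\sim\operatorname{Bin}(M-2,q(x))$, the bound (3) gives

$$
\sum_{k\ge2}\mathbb EN_k(A)\le\frac{2e^{d/2}M^2}V\int_Aq(x)\,\mathbb E(K_x+2)^{d/2-2}dx\le2e^{d/2}M^2\Big(\lambda_*+\frac d2\Big)^{d/2-2}\frac1V\int_Aq .
$$

The factor $V^{-1}\int_Aq$ equals $p$ for $A=\mathbb R^d$, and $(1-\theta)p$ for $A=\mathbb R^d\setminus\mathcal X_R$. If $\mathcal X$ is convex, all centroids lie in $A=\mathcal X$, for which the factor is at most $\lambda_*/M$. ∎

### B.4 Proof of Theorem 2(b)

Rescale so that $R=1$. In this proof $C,c>0$ are absolute constants that may change from line to line. Put

$$
w=\frac\theta p=\frac{\operatorname{vol}(\mathcal X_R)}v,\qquad m=\kappa_d\lambda^{d/2}.
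$$

We must show $N^\circ/(wm)\to1$. Under either hypothesis, $wm\to\infty$.

Let $\delta=(d\sqrt\lambda)^{-1/2}$, so that $\delta d\to0$ and $\delta^2\lambda\to\infty$. Let $\mathcal K=[(1-\delta)\lambda,(1+\delta)\lambda]$. Let $Z$ count the stable sets with size in $\mathcal K$ and centroid in $\mathcal X_R$.

**First moment.** Let $K\sim\operatorname{Bin}(M,p)$. By (4),

$$
\mathbb EN^\circ=w\,\mathbb E[\chi_K;K\ge2],\qquad\mathbb EZ=w\,\mathbb E[\chi_K;K\in\mathcal K].
$$

Chebyshev's inequality gives $\mathbb P(K\in\mathcal K)\to1$, and Lemma 2 gives $\chi_k\sim m$ uniformly on $\mathcal K$. Thus $\mathbb EZ\sim wm$.

Values $K<\lambda/2$ contribute at most $(e\lambda)^{d/2}e^{-\lambda/8}=o(m)$ to $\mathbb E[\chi_K;K\ge2]$. For $K\ge\lambda/2$ we eventually have $\chi_K\le2\kappa_dK^{d/2}$. By Cauchy–Schwarz and (3), the remaining values outside $\mathcal K$ contribute at most

$$
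2\kappa_d(\lambda+2+d)^{d/2}\,\mathbb P(K\notin\mathcal K)^{1/2}=o(m).
$$

So $\mathbb E(N^\circ-Z)=o(wm)$. By Chebyshev's inequality, it now suffices to prove

$$
\mathbb EZ(Z-1)\le(1+o(1))(wm)^2. \tag{5}
$$

**Pair formula.** Fix distinct $x,y\in\mathcal X_R$. The sets $D_x\setminus D_y$, $D_y\setminus D_x$ and $D_x\cap D_y$ have volumes $uv$, $uv$ and $\eta v$, where $u+\eta=1$. Let $a,b,j$ be the numbers of patterns in them. Given these numbers, the three sums of patterns $S_a,S_b,S_j$ are independent sums of uniform points.

Two distinct nonempty index sets $S,T$ split into $S\setminus T$, $T\setminus S$ and $S\cap T$, of which at least two are nonempty. Change variables by replacing one pattern from each of two nonempty parts with the centroids $x=\bar\xi_S$ and $y=\bar\xi_T$. The Jacobian is $|S|^d|T|^d$. Both sets are stable exactly when the three parts lie in the three regions above and all other patterns avoid $D_x\cup D_y$. Summing over $S,T$ gives $\mathbb EZ(Z-1)=\iint_{\mathcal X_R^2}H$, where

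$$
H(x,y)=\mathbb E\big[(a+j)^d(b+j)^d\,G_{a,b,j};\ a+j\in\mathcal K,\ b+j\in\mathcal K,\ a+b\ge1\big].
$$

Here $G_{a,b,j}$ is the conditional density of $(S_a+S_j,S_b+S_j)$ at $((a+j)x,(b+j)y)$.

This density is at most the product of the maximal densities of any two nonempty sums among $S_a,S_b,S_j$. Indeed, given the third sum, the map from those two to the pair is affine with determinant $\pm1$. Write $H=H_1+H_2$, according to whether $j\le\lambda/2$ or $j>\lambda/2$.

**Two geometric estimates.** Put $z=x-y$. The lens $D_x\cap D_y$ lies in a ball of squared radius $(1-|z|^2/4)_+$, so

$$
\eta\le e^{-d|z|^2/8}. \tag{6}
$$

Also $u=\mathbb P(|U|\le|z|/2)$, where $U$ is one coordinate of a uniform point in the unit ball. The function $t\mapsto\mathbb P(|U|\le t)$ is concave, and by Chebyshev's inequality it is at least $3/4$ at $t=2/\sqrt d$. Hence $u\ge c\min(1,\sqrt d|z|)$.

If $\ell\ge d^{-1/2}$, it follows that $u\ge c|z|/\ell$ for $|z|\le\ell$. Since $d\ge4$, polar integration gives

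$$
\frac1v\int_{|z|\le\ell}u^{-s}\,dz\le c^{-s}\ell^d\frac d{d-s}\le C^d\ell^d\qquad(0\le s\le2d/3+1). \tag{7}
$$

**The term $H_1$.** Here $a,b\in[\lambda/3,(1+\delta)\lambda]$, so $\chi_a,\chi_b\le(1+o(1))m$ uniformly. Apply Lemma 2 to $S_a$ and $S_b$, and use $(1+j/a)^d(1+j/b)^d\le e^{6dj/\lambda}$. This gives

$$
H_1\le(1+o(1))\frac{m^2}{u^2v^2}\,\mathbb E\big[e^{6dj/\lambda};j\le\lambda/2\big]\le(1+o(1))\frac{m^2}{u^2v^2}\,e^{7d\eta}.
$$

The last step holds because $j$ is binomial with mean $\lambda\eta$ and $d/\lambda\to0$.

Take $\ell=2$ if $d$ is fixed, and $\ell=d^{-1/4}$ if $d\to\infty$. On $|z|>\ell$ we have $\eta=0$ in the first case, and $d\eta\to0$ uniformly in the second, by (6). On $|z|\le\ell$ use (7) with $s=2$. Therefore

$$
\iint H_1\le(1+o(1))w^2m^2+C^d\ell^d\,wm^2. \tag{8}
$$

**The term $H_2$.** This vanishes if $\eta=0$. By symmetry, at the cost of a factor $2$, we may assume $a\ge1$. Lemma 2, applied to $S_a$ and $S_j$, gives

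$$
H_2\le\frac{C^d\lambda^{3d/2}}{u\eta v^2}\,\mathbb E\big[a^{-d/2};a\ge1,\ j>\lambda/2\big].
$$

Suppose first that $\eta\le1/20$. Chernoff's bound gives $\mathbb P(j>\lambda/2)/\eta\le(2e\eta)^{\lambda/2}/\eta\le Ce^{-\lambda/2}$. Since $d\log\lambda=o(\lambda)$, we get $H_2=o(v^{-2})$ uniformly.

Suppose next that $\eta>1/20$. Then $|z|\le5/\sqrt d$ by (6). The variable $a$ is binomial with mean $n=\lambda u$, so

$$
\mathbb E[a^{-d/2};a\ge1]\le(2/n)^{d/2}+e^{-n/8}\le(2/n)^{d/2}+(2d/n)^{2d/3}.
$$

The last step uses $e^{-n/8}\le(8s/(en))^s$ with $s=2d/3$. As $\lambda\ge d^2$ eventually,

$$
H_2\le C^d\,d^{d/3}\lambda^d\,v^{-2}\,u^{-2d/3-1}.
$$

Apply (7) with radius $5/\sqrt d$, and use $\lambda^d\le m^2$. The two cases together give

$$
\iint H_2\le o(w^2)+C^dd^{-d/6}\,wm^2. \tag{9}
$$

**Conclusion.** Under either hypothesis, $C^d(\ell^d+d^{-d/6})/w\to0$. So (8) and (9) prove (5).

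For a fixed open set and $R\to0$, we have $\theta\to1$ and $p\to0$. Part (a) then gives $\mathbb E(N-N^\circ)=o(M\lambda^{d/2-1})$, which proves the last assertion. ∎

### B.5 Proof of Theorem 2(c)

Second moment arguments for geometric clusters are standard in fixed dimension [15]. To make one work for arbitrary convex bodies in growing dimension, we use two known facts.

- If $X$ has a log-concave density $f$ on $\mathbb R^n$, then $\operatorname{Var}(\log f(X))\le n$ [16].
- If $(X_1,\dots,X_k)$ is exchangeable and $h_j$ is the differential entropy of $j$ of its components, then $h_j/j\ge h_k/k$. This is Han's inequality [17].

**Lemma 3.** *Fix $k\ge2$. Let $\mathcal X$ be a convex body, and let $Y$ count the $t$-clusters of size $k$. Put $\Lambda=\log(M^k\pi_k(t))$. If $\Lambda/\sqrt d\to\infty$, then $Y/\mathbb EY\to1$ in probability.*

*Proof.* Write $\pi=\pi_k(t)$. The set $W\subseteq\mathcal X^k$ of $t$-clusters is convex and invariant under permutations. Let $Q$ be the uniform law on $W$. Let $f_j$ be the density of its $j$-point marginal with respect to the uniform law on $\mathcal X^j$. By Prékopa's theorem, $f_j$ is log-concave. The two facts above give

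$$
\mathbb E_Q\log f_j=j\log V-h_j\le\frac jk\log\frac1\pi,\qquad\operatorname{Var}_Q(\log f_j)\le jd .
$$

Let $W'\subseteq W$ consist of the tuples for which every subtuple, of each size $j\ge1$, satisfies $f_j\le\pi^{-j/k}e^{\Lambda/(2k)}$. By Chebyshev's inequality, $Q(W')\ge1-O_k(d/\Lambda^2)\to1$. So the number $Y'$ of clusters in $W'$ satisfies $\mathbb E(Y-Y')=o(\mathbb EY)$.

Given $j$ patterns of a $k$-set, the probability that the set lies in $W$ is $\pi f_j$. Hence two $k$-sets that share $j\ge1$ indices both lie in $W'$ with probability at most $\pi^{2-j/k}e^{\Lambda/(2k)}$. Disjoint sets are independent. Therefore

$$
\operatorname{Var}Y'\le C_k\sum_{j=1}^kM^{2k-j}\pi^{2-j/k}e^{\Lambda/(2k)}\le kC_k(M^k\pi)^2e^{-\Lambda/(2k)}=o\big((\mathbb EY)^2\big).
$$

The lemma follows from Chebyshev's inequality. ∎

Now let $Y_k$ count the $R^2$-clusters of size $k$, so that $\Psi=\sum_{k\ge2}\mathbb EY_k$. Every stable set is such a cluster. Given a cluster, the probability that another pattern is active at its centroid is at most $\lambda_*$. So $\sum_{k\ge2}Y_k-N$ is nonnegative and has mean at most $\lambda_*\Psi=o(\Psi)$. In particular, $\mathbb EN\sim\Psi$.

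Formula (4), with $A=\mathcal X$ and without the factor $(1-q)^{M-k}$, computes $\mathbb EY_k$. Lemma 2 then gives

$$
\mathbb EY_k\le M\lambda_*^{k-1}(ek)^{d/2}\le e^{-c_0dk/2}\qquad(k>k_0)
$$

for a suitable constant $k_0$. These terms sum to $o(1)$.

Finally, suppose $(\log\Psi)/\sqrt d\to\infty$. Passing to subsequences, we may assume that each $k\le k_0$ satisfies $\mathbb EY_k\ge\sqrt\Psi$ either always or never. In the first case Lemma 3 applies. In the second, $Y_k/\Psi\to0$ by Markov's inequality. Summing over $k$ gives $N/\Psi\to1$. ∎

### B.6 Proof of Theorem 3

Constants in this section may depend on $\alpha$, $R$ and the auxiliary parameters, but not on $d$.

**Lemma 4.** *Let $\mathcal X$ be the unit ball. For $k\ge2$, $t>0$ and measurable $A\subseteq\mathcal X$, the probability that $k$ patterns form a $t$-cluster with centroid in $A$ is at most*

$$
\frac{(C\sqrt d)^k}{V_d}\int_A\Big(\gamma_k\min(t,1-|x|^2)^{k-1}\Big)^{d/2}dx, \tag{10}
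$$

*where $C$ is absolute. For fixed $k$ and $t$, put $s=\min(t,1-1/k)$. Then $\pi_k(t)=\omega_k(s)^{d/2}e^{o(d)}$. Conditionally on forming a $t$-cluster, the centroid satisfies $|\bar\xi|^2\to1-s$ in probability.*

*Proof.* A $t$-cluster with centroid $x$ has

$$
\frac1k\sum_i|\xi_i-x|^2=\frac1k\sum_i|\xi_i|^2-|x|^2\le\sigma:=\min(t,1-|x|^2).
$$

Make an orthogonal change of variables to $\sqrt k\,x$ and a residual in $\mathbb R^{(k-1)d}$. The residual has squared norm at most $k\sigma$. So on the cluster event the centroid has density at most

$$
k^{d/2}\,V_{(k-1)d}\,(k\sigma)^{(k-1)d/2}\,V_d^{-k}.
$$

Stirling's bounds $(2\pi e/n)^{n/2}/(C\sqrt n)\le V_n\le(2\pi e/n)^{n/2}$ now give (10).

Use polar coordinates with $y=1-|x|^2$. The exponential rate of (10) is governed by $\gamma_k\min(t,y)^{k-1}(1-y)$. On $[0,1]$ this function has its unique maximum, $\omega_k(s)$, at $y=s$. This gives the upper bound on $\pi_k(t)$. It also gives a strictly smaller rate when $y$ is bounded away from $s$.

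For the lower bound, the Gram matrix $G$ of the $k$ patterns has density proportional to $(\det G)^{(d-k-1)/2}$ on $\{G\succ0,\ G_{ii}\le1\}$, by the Wishart change of variables. On this bounded set $\det G\le1$, so the normalizing integral is bounded in $d$.

Let $G_s$ have diagonal entries $1$ and all other entries $1-ks/(k-1)$. Its eigenvalues are $k(1-s)$, once, and $ks/(k-1)$, with multiplicity $k-1$. So $\det G_s=\omega_k(s)$. Vectors with this Gram matrix have squared distance $s$ from their centroid. Hence for each small $\delta>0$, a fixed neighborhood of $(1-\delta)G_s$ consists of $t$-clusters. Integrating over small such neighborhoods and letting $\delta\to0$ gives the lower bound. The conditional statement follows from the two bounds. ∎

**The window.** Two patterns are at distance less than $\ell<\sqrt2$ exactly when they form an $\ell^2/4$-cluster. By Lemma 4, the expected number of such pairs is

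$$
\exp\Big(d\big[2\alpha+\tfrac12\log\big(\ell^2(1-\ell^2/4)\big)\big]+o(d)\Big).
$$

The bracket increases with $\ell$ and vanishes at $r_\alpha$. Markov's inequality for $\ell<r_\alpha$ and Lemma 3 for $\ell>r_\alpha$ give $r\to r_\alpha$. Theorem 1 then gives the window.

**Phase (i).** Here $\lambda_*\le MR^d$ is exponentially small. By Lemma 4 and the tail bound in Theorem 2(c), $\Psi=e^{d\Sigma(R^2)+o(d)}$. The term $k=2$ of $\Sigma(R^2)$ is positive because $R>r_\alpha/2$. So Theorem 2(c) gives $N/\Psi\to1$.

**Phase (ii).** Here $\lambda=MR^d$ is exponentially large and $\theta/p=((1-R)/R)^d$. Theorem 2(b) gives $N\ge\lambda^{d/2}e^{-O(d)}$ with probability tending to one. Theorem 2(a) and Markov's inequality give $N\le\lambda^{d/2}e^{O(d)}$.

**Phase (iii).** Put $h(\zeta)=(1+\zeta^2-R^2)/(2\zeta)$. Since $R>1$, this function is increasing and $h(\zeta)\le\zeta/2$. By definition, $h(\zeta_*)=\sqrt{1-e^{-2\alpha}}$. As $R<r_\alpha$, we have $h(1)>\sqrt{1-e^{-4\alpha}}>h(\zeta_*)$. Together with the formula for $\zeta_*$, this shows

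$$
R-1<\zeta_*<1,\qquad t_*:=1-\zeta_*^2\in(0,e^{-2\alpha}).
$$

*The lens.* Let $|x|=\zeta\in[R-1,1]$, and measure heights along $x/\zeta$. The slice of $D_x\cap\mathcal X$ at height $y$ has squared radius $\psi(y)_+$, where

$$
\psi(y)=\min\{1-y^2,\ R^2-(y-\zeta)^2\}.
$$

The first term is the minimum exactly when $y\ge h(\zeta)$. Thus $\psi$ is maximal at $y_0=\max(h(\zeta),0)\le\zeta/2$, with $\psi(y_0)=1-y_0^2\ge3/4$.

The function $\psi$ is $4$-Lipschitz on $[-1,1]$. Since $\psi(y)+y^2$ is concave, $\psi(y)\le\psi(y_0)-(y-y_0)^2$. Laplace's method applied to $\psi_+^{(d-1)/2}$ therefore gives, uniformly in $\zeta$,

$$
q(x)=(1-y_0^2)^{d/2}e^{o(d)},\qquad\text{mean height in }D_x\cap\mathcal X=y_0+o(1). \tag{11}
$$

Fix a small $\delta>0$. By (11), $Mq(x)$ is exponentially large for $R-1\le|x|\le\zeta_*-\delta$. It is exponentially small for $\zeta_*+\delta\le|x|\le1$.

*Upper bound.* All memories lie in $\mathcal X$, which we split into three regions.

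If $|x|<R-1$, every pattern is active. So this region contains at most one memory.

Next let $R-1\le|x|=\zeta\le\zeta_*-\delta$, and put $L=D_x\cap\mathcal X$. Let $S_{k-1}$ be a sum of $k-1$ independent uniform points of $L$. Then

$$
g_{k,L}(kx)=\frac{\mathbb P(kx-S_{k-1}\in L)}{q(x)V}\le\frac{\mathbb P(S_{k-1}\text{ has height}\ge k\zeta-1)}{q(x)V}\le\frac{Ce^{-ck}}{q(x)V}.
$$

The last step is Hoeffding's inequality, since by (11) each point has mean height at most $\zeta/2+o(1)$. Insert this in (4), and use $k^d\le M^d$ and $1/q\le M$. The expected number of novel memories in this region is at most $CM^{d+1}\sup_xe^{-c'Mq(x)}=o(1)$.

Finally let $|x|>\zeta_*-\delta$. Then $1-|x|^2<t':=1-(\zeta_*-\delta)^2$, and $t'<e^{-2\alpha}$ for small $\delta$. By (10), stable $k$-sets in this region have expected number at most

$$
(CM\sqrt d)^k(ek)^{d/2}(t')^{(k-1)d/2}.
$$

These terms sum to $o(1)$ over $k$ above a constant. For each fixed $k$, (10) also gives the bound $M^k\omega_k(\min(t',1-1/k))^{d/2}e^{o(d)}$.

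Altogether, $\mathbb EN\le1+o(1)+e^{d\Sigma(t')+o(d)}$. Apply Markov's inequality and let $\delta\to0$.

*Lower bound.* Theorem 1 gives $N\ge1$ with probability tending to one, so assume $\Sigma(t_*)>0$. Choose $t<t_*$ with $\Sigma(t)>0$, and let $k$ attain the maximum in $\Sigma(t)$. By Lemmas 3 and 4, the number $Y$ of $t$-clusters of size $k$ satisfies $Y/\mathbb EY\to1$ and $\mathbb EY=e^{d\Sigma(t)+o(d)}$.

Since $t<R^2$, all members of such a cluster are active at its centroid. By Lemma 4, the squared norm of the centroid converges conditionally to a number at least $1-t>\zeta_*^2$. By (11), the conditional probability that any other pattern is active there tends to zero. So the expected number of these clusters that are not stable is $o(\mathbb EY)$. Hence $N\ge\frac12\mathbb EY$ with probability tending to one. Let $t\uparrow t_*$. ∎

### B.7 Proof of Proposition 1

Fix $k$. The vector $(|\xi_i-\bar\xi|^2)_{i\le k}$ is a sum of $d$ independent copies of the bounded vector $((U_i-\bar U)^2)_{i\le k}$. Chernoff's bound for the sum of its entries gives $\pi_k(\rho d)\le e^{-dI_k(\rho)}$.

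Cramér's theorem bounds $\pi_k(\rho d)$ from below through the infimum of the rate function on $\{y:\max_iy_i<\rho\}$. This rate function is convex and invariant under permutations. Averaging over permutations shows that the infimum equals the infimum on $\{y:\sum_iy_i<k\rho\}$. By the contraction principle and continuity of the scalar rate function, the latter is $I_k(\rho)$. Thus

$$
\pi_k(\rho d)=e^{-dI_k(\rho)+o(d)} .
$$

We have $r<2R$ exactly when some pair is an $R^2$-cluster, and $r<R$ exactly when some pair is an $R^2/4$-cluster. Markov's inequality, Lemma 3 and Theorem 1 give the window.

For $\tau\ge0$, the expectation $\mathbb Ee^{-\tau(U_1-y)^2}$ is largest at $y=1/2$. So Chernoff's bound gives $q(x)\le e^{-dJ(\rho)}$ for all $x$. If $\alpha<J(\rho)$, then $\lambda_*$ is exponentially small and Theorem 2(c) applies. Its tail bound shows that $k\alpha-I_k(\rho)\le0$ for $k>k_0$, while the term $k=2$ is positive by assumption. Therefore $d^{-1}\log\Psi\to\max_{k\ge2}\{k\alpha-I_k(\rho)\}>0$, and $N/\Psi\to1$. ∎
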